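# Tyler's Iteration with Wishart Noise: When Gibbs Sampling Matches the Rate of the Convex-Concave Procedure

Claude

*Autonomous unpublished manuscript*

## Abstract

Replacing the two steps of Tyler's fixed-point iteration by Wishart draws gives a Gibbs sampler for the posterior of the shape matrix. Such samplers have long been designed on the heuristic that they inherit the rate of the underlying iteration. We prove a non-asymptotic form of this heuristic for three models with their standard noninformative priors: Tyler's model, the multivariate $t$ model with $\nu\ge1$ degrees of freedom and its parameter-expanded sampler, and the Kronecker covariance model. Let $m$ be the number of samples and $N$ the number of scalars in the data (plus $m\nu$ in the $t$ model). Suppose that the iteration has a fixed point with local rate $\lambda$, and that $m(1-\lambda)\ge C\log^3N$. Then the $L^2$ convergence rate $\rho$ of the sampler satisfies
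$$|\rho-\lambda|\le C\sqrt{(1-\lambda)\log^3N/m}.$$
From any start with relative condition number $\kappa\le e^N$, the sampler mixes in $O(\log N\,\log(N\kappa)/(1-\lambda))$ steps. No distributional assumption is made on the data, and apart from $\lambda$ the dimension enters only through $\log N$. The proof uses Euclidean concavity to control the tails of the chain, and Riemannian convexity to identify its rate.

## 1 INTRODUCTION

Given samples $x_1,\dots,x_m\in\mathbf R^n$ from an elliptical distribution, the estimator of Tyler (1987) for the inverse shape matrix is computed by alternating
$$w_i=\frac{n}{x_i^TYx_i},\qquad Y^+=\Big(\frac1m\sum_{i=1}^m w_ix_ix_i^T\Big)^{-1}. \tag{1}$$
Cederberg (2026a) identified (1) as the convex-concave procedure (CCP) for a geodesically convex objective, and combined the two structures to obtain a global $O(1/k)$ bound.

The same two steps also quantify the uncertainty of the estimate. If each $w_i$ is drawn from a scaled chi-square law and $Y^+$ from a Wishart law, with the means in (1), the result is a Gibbs sampler for the posterior of $Y$. This recipe also gives the sampler of van Dyk and Meng (2001) for the multivariate $t$ model, and the usual Gibbs sampler for Kronecker covariances.

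We ask how much the noise slows the algorithm down. The local rate $\lambda$ of the iteration is an eigenvalue of an explicit matrix, evaluated at the estimate. The rate $\rho$ of the sampler governs the accuracy of Monte Carlo averages, and is a supremum over all square-integrable functions on a noncompact space. A Gaussian approximation of the posterior suggests that $\rho\approx\lambda$ (Sahu and Roberts, 1999), and van Dyk and Meng (2001) made this a design criterion. However, $\rho$ depends on the tails, which the approximation ignores. The approximation is also hard to justify when there are more parameters than samples.

We prove that in all three models
$$\Big|\frac{1-\rho}{1-\lambda}-1\Big|\le C\sqrt{\frac{\log^3N}{m(1-\lambda)}} \tag{2}$$
for every data set that has a fixed point and makes the square root smaller than an absolute constant. Under the same condition, the mixing time from a start with relative condition number $\kappa\le e^N$ is $O(\log N\log(N\kappa)/(1-\lambda))$. For Tyler's model with $m\ge Cn$ elliptical samples, this is $O(\log m\log(m\kappa))$ with high probability. Some condition on $m(1-\lambda)$ is needed: we give data with $m(1-\lambda)\to1$ for which the ratio of the two gaps stays below $1/2$.

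### 1.1 Related work and outline

**Fixed-point iterations.** Franks and Moitra (2020) and Lau and Ramachandran (2025) proved linear convergence of (1) on elliptical data through quantum expansion, which amounts to a bound on $\lambda$. He (2026) analyzes the global convergence of Sinkhorn's algorithm through the second singular value of its limit. Cederberg (2026b) interprets (1) as an EM algorithm. Our starting point is Cederberg (2026a, Lemma 3), which shows that the extreme eigenvalues of the iterates, relative to the solution, are monotone. We use a matrix form of this property that survives the noise.

**Gibbs samplers.** Marchev and Hobert (2004), Roy and Hobert (2010) and Hobert et al. (2018) proved geometric ergodicity of the $t$ sampler when the degrees of freedom are large relative to the sample size. Hamura (2024, 2026) gives further ergodicity and trace-class results. These arguments do not identify the rate. Lee and Zhang (2024) obtain polynomial mixing bounds for other data augmentation algorithms. Ascolani and Zanella (2024) make Gaussian approximation rigorous for hierarchical models with a fixed number of global parameters, random data and suitable starts. We know of no earlier counterpart of (2) for the models treated here.

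**Techniques.** Bounding a two-block sampler through a Poincaré inequality for one marginal is familiar from the proximal sampler (Chen et al., 2022). Our version adapts the $L^2$ proof of the variance inequality of Brascamp and Lieb (1976). Our coupling is a stochastic form of the classical fact that a bounded concave map is Lipschitz in the interior of its domain.

**Outline.** We describe the models and tools in §2, and write the samplers as a noisy CCP in §3. The main results are proved in §4, and §5 concludes. The appendices contain the omitted proofs.

## 2 BACKGROUND AND PRELIMINARIES

### 2.1 Three covariance models

Each model has two block-diagonal positive definite unknowns $Y$ and $W$, and a linear map $\mathcal S$ built from the data. Every block of $W$ has $a$ degrees of freedom, and the $j$th block of $Y$ has $b_j$.

- **Tyler model.** The data are $x_i\in\mathbf R^n$ with $m>n\ge2$. Here $Y$ is $n\times n$, $W=\mathbf{diag}(w_1,\dots,w_m)$, and
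$$\mathcal S(W)=\textstyle\sum_i w_ix_ix_i^T,\qquad a=n,\qquad b_1=m.$$
- **Student model.** The data are $x_i=(\xi_i,1)$ with $\xi_i\in\mathbf R^d$, $m\ge d+2$ and $\nu\ge1$. The matrix $W$ is as above, $Y$ has blocks of orders $d+1$ and $1$, and
$$\mathcal S(W)=\mathbf{diag}\big(\textstyle\sum_i w_ix_ix_i^T,\ \sum_i w_i\big),$$
$$a=d+\nu,\qquad b_1=m-1,\qquad b_2=m(\nu-1)+d+1.$$
- **Kronecker model.** The data are $X_i\in\mathbf R^{n\times r}$ with $2\le r\le n\le mr$. Here $Y$ is $n\times n$, $W$ is $r\times r$, and
$$\mathcal S(W)=\textstyle\sum_i X_iWX_i^T,\qquad a=mn,\qquad b_1=mr.$$

We call the first two the *diagonal models*, and set $r=1$ for them.

Let $B=\mathbf{diag}(b_jI)$. We use the inner product $\langle U,U'\rangle=\mathbf{Tr}(BUU'^T)$ for matrices with rows indexed like $Y$, and $\langle U,U'\rangle=a\,\mathbf{Tr}(UU'^T)$ for matrices shaped like $W$. The induced norm is $|\cdot|$, and the spectral norm is $\|\cdot\|$. We write $\operatorname{tr}$ for the trace normalized by $\operatorname{tr}I=1$. The number $N=|I|^2$ is the same on both sides. It equals $mn$, $m(d+\nu)$ and $mnr$ in the three models.

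Put $\Phi=B^{-1}\mathcal S$, let $\Psi$ be its adjoint, and define
$$\mathcal E(Y,W)=\langle Y,\Phi(W)\rangle-\langle I,\log Y\rangle-\langle I,\log W\rangle .$$
The posterior has density proportional to $e^{-\mathcal E/2}$ with respect to the congruence-invariant measures. It is unchanged by $(Y,W)\mapsto(Y/s,sW)$, and we always work modulo this scaling. By Fubini's theorem, the scale may be fixed by normalizing either $Y$ or $W$. We denote the marginal of $Y$ by $\pi$.

In the Tyler model, $\pi$ is the angular Gaussian likelihood times the invariant prior. In the Kronecker model, $e^{-\mathcal E/2}$ is the likelihood of centered Gaussian samples with precision $W\otimes Y$. Appendix A identifies the Student model with the location-scatter $t$ model under the prior $(\det\Sigma)^{-(d+1)/2}$.

### 2.2 Two-block Gibbs samplers

The sampler alternately draws $W$ given $Y$ and $Y$ given $W$. Its transition operator $P$ is reversible with respect to $\pi$ and positive semidefinite. When $\pi$ is a probability measure, the *rate* $\rho$ is the norm of $P$ on the mean-zero functions in $L^2(\pi)$. We have (Liu et al., 1994)
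$$\mathbf E[h\,Ph]=\|\mathbf E[h\mid W]\|_2^2,\qquad 1-\rho=\inf_{f=f(W)}\frac{\mathbf E\operatorname{Var}(f\mid Y)}{\operatorname{Var}f}. \tag{3}$$

### 2.3 Positive maps

In each model $\Phi(W)=\sum_\alpha K_\alpha WK_\alpha^T$, where each $K_\alpha$ is supported on one block of rows and one block of columns. Thus $\Phi$ and $\Psi$ are completely positive. The same formula extends $\Phi$ to nonsymmetric block-diagonal matrices. The next lemma is due to Choi (1974) and Ando (1979).

**Lemma 1.** *If $\Lambda$ is completely positive and $\Lambda(I)=I$, then $X\mapsto\Lambda(X^{-1})^{-1}$ is concave in the Loewner order, and $\Lambda(X^{-1})^{-1}\preceq\Lambda(X)$.*

*Proof.* Write $\Lambda(X)=L^T(I\otimes X)L$ with $L^TL=I$. By the Gauss–Markov theorem, $\Lambda(X^{-1})^{-1}$ is the least of the matrices $M(I\otimes X)M^T$ with $ML=I$. These are linear in $X$, and $M=L^T$ is allowed. □

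### 2.4 Riemannian geometry and Poincaré inequalities

Let $\mathcal M=\{W:\det W=1\}$. We identify a traceless symmetric block-diagonal $v$ with the velocity of the geodesic $W^{1/2}e^{sv}W^{1/2}$, and give it length $|v|$. In the diagonal models, $\mathcal M$ is Euclidean with coordinate $\log W$. In the Kronecker model, its Ricci curvature is
$$\operatorname{Ric}(v,v)=-\tfrac r4\mathbf{Tr}(v^2)\ge-|v|^2/(4m). \tag{4}$$
The logarithm of the condition number, $\log\operatorname{cond}W$, is geodesically convex.

We use three standard facts about a probability density proportional to $e^{-V}$ with $V$ smooth.

- **(F1)** If $\operatorname{Hess}V+\operatorname{Ric}\ge\beta>0$ on an open geodesically convex set, then the measure conditioned on that set satisfies $\operatorname{Var}f\le\beta^{-1}\mathbf E|\nabla f|^2$ (Bakry and Émery, 1985; Klartag, 2017).
- **(F2)** If $V$ is convex on a Euclidean space and some ball of radius $R$ has probability at least $3/4$, then $\operatorname{Var}f\le CR^2\,\mathbf E|\nabla f|^2$. This is the bound of Kannan et al. (1995) combined with Borell's lemma; see Bobkov (1999).
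- **(F3)** On a Euclidean space, let $\mathcal L=\Delta-\nabla V\cdot\nabla$. Every smooth compactly supported $\psi$ satisfies $\mathbf E\operatorname{Hess}V(\nabla\psi,\nabla\psi)\le\|\mathcal L\psi\|_2^2$. The functions $\mathcal L\psi$ are dense among the mean-zero functions in $L^2$ (Cordero-Erausquin et al., 2004).

## 3 THE GIBBS SAMPLER AS A NOISY CCP

Minimizing $\mathcal E$ over $W$ leaves, up to a constant,
$$F(Y)=-\langle I,\log Y\rangle+\langle I,\log\Psi(Y)\rangle .$$
The first term is convex and the second is concave. Linearizing the second gives the CCP iteration
$$W=\Psi(Y)^{-1},\qquad Y^+=\Phi(W)^{-1}. \tag{5}$$
This is (1) in the Tyler model, and the flip-flop algorithm (Dutilleul, 1999) in the Kronecker model. In the Student model it is the iteration of Kent et al. (1994) with $m\nu/(m-1)$ degrees of freedom.

Both conditional laws of $e^{-\mathcal E/2}$ are Wishart, so the Gibbs sampler is
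$$W=\Psi(Y)^{-1/2}\,\Gamma\,\Psi(Y)^{-1/2},\qquad Y^+=\Phi(W)^{-1/2}\,\Omega\,\Phi(W)^{-1/2}. \tag{6}$$
Here $\Gamma$ and $\Omega$ have independent Wishart blocks with mean $I$, and with $a$ and $b_j$ degrees of freedom respectively. Setting $\Gamma=I$ and $\Omega=I$ recovers (5).

We assume that (5) has a positive definite fixed point $(Y^\star,W^\star)$. Both algorithms are equivariant under congruence, so we normalize $Y^\star=I$ and $W^\star=I$. Then $\Phi(I)=I$ and $\Psi(I)=I$. Define
$$T(W)=\Psi(\Phi(W)^{-1})^{-1},\qquad J=\Psi\Phi .$$
The map $T$ is the iteration in the variable $W$, and $J$ is its Jacobian at $I$. The operator $J$ is self-adjoint and positive semidefinite, preserves the Loewner order, and fixes $I$.

The *local rate* $\lambda$ is the largest eigenvalue of $J$ on traceless symmetric matrices. In the Tyler model, it is the second eigenvalue of the $m\times m$ matrix with entries $(n/m)(z_i^Tz_j)^2$, where $z_i$ is the unit vector along $(Y^\star)^{1/2}x_i$.

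## 4 CONVERGENCE ANALYSIS

Throughout, $C$ and $c$ denote positive absolute constants, and
$$\ell=\log N,\qquad \varepsilon=\sqrt{\ell/m},\qquad \delta=\sqrt{\frac{\ell^3}{m(1-\lambda)}} .$$

**Assumption 1.** *The iteration (5) has a fixed point, and $\delta\le\delta_0$ for a sufficiently small absolute constant $\delta_0$.*

All lemmas below use this assumption. It implies that $N$ is large and that $1/N\le\varepsilon^2\le\delta(1-\lambda)$.

We say that an event holds *with high probability* (w.h.p.) if it fails with probability at most $\eta=N^{-A}$. The absolute constant $A$ can be made as large as needed by enlarging the other constants and decreasing $\delta_0$. Union bounds over polynomially many events are therefore harmless. For matrices, $O(\cdot)$ refers to the spectral norm.

We group the steps into rounds of length
$$k=\lceil 2\ell/\log(1/\bar\lambda)\rceil,\qquad\bar\lambda=\max\{\lambda,1/N\}.$$
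Then $k\le C\ell/(1-\lambda)$ and $N^{-3}\le\bar\lambda^k\le N^{-2}$. Comparing the spectral and Frobenius norms gives
$$\|J^kZ-(\operatorname{tr}Z)I\|\le\|Z\|/N. \tag{7}$$

### 4.1 Localization through Euclidean concavity

**Preliminaries.** Put $Q=\Psi(Y)$ and $Q^+=\Psi(Y^+)$. Without noise, Lemma 1 gives $Q^+\preceq JQ$ and $(Q^+)^{-1}\preceq JQ^{-1}$. The linearization at the fixed point thus dominates the iteration everywhere, and from both sides.

To state the noisy version, write $X\precsim X'$ if $X\preceq X'+\zeta$ w.h.p. for a random symmetric $\zeta$ such that
$$\|\zeta\|\le C\varepsilon\ \text{ surely},\qquad\|\mathbf E\zeta\|\le C\varepsilon^2 .$$
Probabilities and expectations here are conditional on the past. The next two lemmas are proved in Appendix B.

**Lemma 2.** *If $\|Q\|\le2$, then $Q^+\precsim JQ$. If $\|Q^{-1}\|\le2$, then $(Q^+)^{-1}\precsim JQ^{-1}$.*

Neither statement restricts the condition number of $Q$.

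**Lemma 3.** *Let $Z_t$ be an adapted sequence of symmetric matrices shaped like $W$, and let $\tau$ be a stopping time. If $Z_{t+1}\precsim JZ_t$ whenever $t<\tau$, then w.h.p. $Z_t\preceq J^tZ_0+C\delta I$ for all $t\le\min\{k,\tau\}$.*

**Localization result.** We measure the distance to the fixed point by $D(Y)=\log\operatorname{cond}\Psi(Y)$.

**Lemma 4.** *There is $\delta_1=C\delta\le1/20$ such that, from every $Y_0$, w.h.p.*
$$D(Y_k)\le D(Y_0)-0.6\min\{D(Y_0),1\}+2\delta_1 .$$

*Proof.* Scale so that $\|Q_0\|=1$, and let $\tau$ be the first time that $\|Q_t\|>2$. Lemmas 2 and 3 give $\|Q_t\|\le1+C\delta$ up to time $\min\{k,\tau\}$, so $\tau>k$. The same argument applies to the inverses. By (7) and homogeneity, w.h.p.
$$\|Q_k\|\le\operatorname{tr}Q_0+\delta_1\|Q_0\|,\qquad\|Q_k^{-1}\|\le\operatorname{tr}Q_0^{-1}+\delta_1\|Q_0^{-1}\|.$$
Write $D=D(Y_0)$. By convexity, every eigenvalue $q$ of $Q_0$ satisfies
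$$q/\|Q_0\|+q^{-1}/\|Q_0^{-1}\|\le1+e^{-D}.$$
Averaging over the eigenvalues and applying the arithmetic-geometric mean inequality, we get
$$e^{D(Y_k)}\le e^D\Big(\frac{1+e^{-D}}2+\delta_1\Big)^2 .$$
Hence $D(Y_k)\le D-(1-e^{-D})+2\delta_1$. Finally, $1-e^{-D}\ge0.6\min\{D,1\}$. □

Let $\mathcal G=\{Y:D(Y)\le4\delta_1\}$. With high probability, a round started in $\mathcal G$ ends in $\mathcal G$, and a round started elsewhere strictly decreases $D$. Reversibility turns this into a bound on the operator $P^k$.

**Lemma 5.** *The posterior is proper, $\pi(\mathcal G^c)\le2\eta$, and every $g\in L^2(\pi)$ satisfies*
$$\|\mathbf 1_{\mathcal G^c}P^kg\|_2\le2\sqrt\eta\,\|g\|_2 .$$

*Proof.* Call a $k$-step transition $Y\to Y'$ *upward* if $Y'\notin\mathcal G$ and $D(Y')\ge D(Y)$. From any state, upward transitions have probability at most $\eta$.

The set $\mathcal G_x=\{D\le x\}$ has finite mass. Indeed, given $Y\in\mathcal G_x$, the draw $W$ lies in a fixed compact subset of $\mathcal M$ with probability at least $1/2$, and the marginal density of $W$ is continuous.

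From $\mathcal G_x\setminus\mathcal G$, the chain decreases $D$ with probability at least $1-\eta$. The reverse of such a transition is upward and starts in $\mathcal G_x$. By reversibility,
$$(1-\eta)\,\pi(\mathcal G_x\setminus\mathcal G)\le\eta\,\pi(\mathcal G_x).$$
Thus $\pi(\mathcal G_x\setminus\mathcal G)\le2\eta\,\pi(\mathcal G)$. Letting $x\to\infty$ proves the first two claims.

Now let $h$ vanish on $\mathcal G$, and let $(Y,Y')$ be a stationary $k$-step transition. If $h(Y)\ne0$, then either this transition or its reverse is upward. By Cauchy–Schwarz, each case contributes at most $\sqrt\eta\,\|h\|_2\|g\|_2$ to $\mathbf E[h(Y)g(Y')]$. □

### 4.2 Analysis of the spectral gap

**Preliminaries.** The marginal density of $W$ on $\mathcal M$ is proportional to $e^{-V}$, where
$$V(W)=\tfrac12\langle I,\log\Phi(W)\rangle-\tfrac12\langle I,\log W\rangle$$
is geodesically convex. At the fixed point, its Hessian is $(\mathrm{Id}-J)/2$, while the Fisher information of $Y$ given $W$ is $J/2$. The largest ratio of the second form to the first is $\lambda/(1-\lambda)$. The next two lemmas, proved in Appendix C, show that this ratio determines the rate.

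**Lemma 6.** *There is a set $\mathcal G'\subseteq\mathcal M$ with the following properties. Given any $Y\in\mathcal G$, the draw $W$ lies in $\mathcal G'$ w.h.p. If $h(Y)$ has mean zero and $\|h\|_2=1$, then $f=\mathbf E[h\mid W]$ satisfies*
$$\|f\|_2^2\le\theta\,(1-\|f\|_2^2)+CN^3\big(\mathbf E[h^2\mathbf 1_{W\notin\mathcal G'}]\big)^{1/2},\qquad\theta=\frac{1+C\delta}{1-\lambda}-1 .$$

**Lemma 7.** *Let $v$ be traceless and symmetric with $|v|=1$ and $Jv=\lambda v$. Then $f(W)=\langle v,W\rangle/\operatorname{tr}W$ satisfies*
$$\mathbf E\operatorname{Var}(f\mid Y)\le2+C\delta,\qquad\operatorname{Var}f\ge\frac{2-C\delta}{1-\lambda}.$$

**Convergence result.**

**Theorem 1.** *In each model of §2.1, and for every data set satisfying Assumption 1, the posterior is proper and the rate of the Gibbs sampler (6) satisfies*
$$|\rho-\lambda|\le C\delta(1-\lambda)=C\sqrt{\frac{(1-\lambda)\log^3N}{m}} .$$

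*Proof.* Propriety is part of Lemma 5. Lemma 7 and (3) give $1-\rho\le(1+C\delta)(1-\lambda)$.

For the other direction we may assume $\rho>\bar\lambda$, because $\bar\lambda\le\lambda+\delta(1-\lambda)$. Fix $\rho'\in(\bar\lambda,\rho)$. Choose a mean-zero unit vector $h$ in the spectral subspace of $P$ for $[\rho',\rho]$. Then $h=P^kg$ with $\|g\|_2\le\bar\lambda^{-k}\le N^3$. By Lemma 5 and the first part of Lemma 6,
$$\mathbf E[h^2\mathbf 1_{W\notin\mathcal G'}]\le4\eta N^6+\eta .$$
For $A$ large, Lemma 6 therefore gives $\|f\|_2^2\le\theta(1-\|f\|_2^2)+1/N$. Since $\|f\|_2^2\ge\rho'$ by (3),
$$1-\rho'\ge1-\|f\|_2^2\ge\frac{1-1/N}{1+\theta}\ge(1-C\delta)(1-\lambda).$$
Letting $\rho'\uparrow\rho$ completes the proof. □

### 4.3 Analysis of the mixing time

**Preliminaries.** A spectral gap alone gives a poor mixing bound, since the initial density ratio can be exponential in the dimension. We therefore couple two chains. For states $Y$ and $\tilde Y$, scale $R=\Psi(Y)^{-1}$ and $\tilde R=\Psi(\tilde Y)^{-1}$ so that $\operatorname{tr}R=\operatorname{tr}\tilde R=1$, and put $\omega(Y,\tilde Y)=\|R-\tilde R\|$. The following lemma is proved in Appendix D.

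**Lemma 8.** *Run two chains from $Y_0,\tilde Y_0\in\mathcal G$ with the same draws of $\Gamma$ and $\Omega$. Then w.h.p. $\omega(Y_k,\tilde Y_k)\le\omega(Y_0,\tilde Y_0)/2$.*

**Convergence result.**

**Theorem 2.** *Consider any model of §2.1 under Assumption 1. Let $\kappa$ be the condition number of $(Y^\star)^{-1/2}Y_0(Y^\star)^{-1/2}$, and suppose that $\kappa\le e^N$. Modulo scale, the law of $Y_t$ is within $1/N$ of $\pi$ in total variation for all*
$$t\ge\frac{C\log N\,\log(N\kappa)}{1-\lambda}.$$

*Proof.* Since $\Psi$ is positive and fixes $I$, we have $D(Y_0)\le\log\kappa$. By Lemma 4, w.h.p. each round decreases $D$ by at least $1/2$ while $D\ge1$. It then multiplies $D$ by at most $0.9$ until the chain enters $\mathcal G$. This takes $O(\log\kappa+\ell)$ rounds.

At that time, introduce a stationary chain, which lies in $\mathcal G$ w.h.p., and couple the two. By Lemmas 4 and 8, after $O(\ell)$ further rounds $\omega\le N^{-3}$.

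The KL divergence between the Wishart laws of the next two draws of $W$ is then at most $CN\omega^2$. By Pinsker's inequality, these draws can be made equal with probability at least $1-N^{-2}$. All other failure probabilities sum to $O(N\eta)$. Finally, the distance to $\pi$ is nonincreasing in $t$. □

### 4.4 Two examples

**Corollary 1.** *In the Tyler model, let the data be $m\ge Cn$ independent nonzero samples from a centered elliptical distribution with nonsingular shape. With probability at least $1-e^{-cm}$, we have $\rho\le1-c$ and*
$$|\rho-\lambda|\le C\sqrt{\log^3m/m},$$
*and the conclusion of Theorem 2 holds after $O(\log m\log(m\kappa))$ steps for every start with $\kappa\le e^{mn}$.*

*Proof.* Lau and Ramachandran (2025, Theorems 2.13 and 6.2 and the proof of Theorem 1.2) show that, with this probability, the estimator exists and the whitened unit vectors satisfy
$$\Big\|\sum_iy_iz_iz_i^T\Big\|_F\le(1-c)\sqrt{m/n}$$
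for every unit vector $y\perp\mathbf 1$. This says that $\lambda\le(1-c)^2$. Since $N\le m^2$, Theorems 1 and 2 apply. □

By Theorem 1, the ratio of the two gaps tends to one whenever $m(1-\lambda)/\log^3N\to\infty$. This can fail when $m(1-\lambda)$ stays bounded.

**Proposition 1.** *In the Tyler model, let $n\ge11$ and let the data be the $m=n+1$ vertices of a centered regular simplex. Then $1-\lambda=1/n$ and $1-\rho<(1-\lambda)/2$.*

*Proof.* Here $z_i^Tz_j=-1/n$ for $i\ne j$, which gives $\lambda=1-1/n$. By the Cauchy–Binet formula, $\det\Phi(W)\propto(\prod_iw_i)\sum_iw_i^{-1}$. Hence
$$e^{-V}\propto\prod_iw_i^{-1/2}\,\Big(\sum_iw_i^{-1}\Big)^{-m/2}.$$
Modulo scale, the $1/w_i$ are therefore independent $\chi^2_1$ variables.

Take $f=\log(w_1/w_2)$, and let $\psi_1$ be the trigamma function. Then $\operatorname{Var}f=2\psi_1(1/2)>9.86$, while $\operatorname{Var}(f\mid Y)=2\psi_1(n/2)\le4/(n-2)$. The claim follows from (3). □

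## 5 CONCLUSIONS

For three covariance models, one eigenvalue computed at the point estimate determines the spectral gap of the Gibbs sampler up to a relative error $O(\delta)$, provided that $m(1-\lambda)\ge C\log^3N$. The same eigenvalue controls the mixing time. The two geometries combined by Cederberg (2026a) have separate roles in the proof. Euclidean concavity makes the Jacobian a global bound on the noisy iteration, and Riemannian convexity gives the sharp constant. We have not treated informative priors, and we do not know whether the factor $\log^3N$ can be reduced.

## References

Ando, T. (1979). Concavity of certain maps on positive definite matrices and applications to Hadamard products. *Linear Algebra and its Applications*, 26.

Ascolani, F. and Zanella, G. (2024). Dimension-free mixing times of Gibbs samplers for Bayesian hierarchical models. *Annals of Statistics*, 52.

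Bakry, D. and Émery, M. (1985). Diffusions hypercontractives. *Séminaire de Probabilités XIX*.

Bobkov, S. (1999). Isoperimetric and analytic inequalities for log-concave probability measures. *Annals of Probability*, 27.

Brascamp, H. and Lieb, E. (1976). On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *Journal of Functional Analysis*, 22.

Cederberg, D. (2026a). Tyler's M-estimator through the lens of convex-concave programming. *AISTATS*.

Cederberg, D. (2026b). T-Rex: Fitting a robust factor model via expectation-maximization. *IEEE Transactions on Signal Processing*.

Chen, Y., Chewi, S., Salim, A., and Wibisono, A. (2022). Improved analysis for a proximal algorithm for sampling. *COLT*.

Choi, M.-D. (1974). A Schwarz inequality for positive linear maps on C\*-algebras. *Illinois Journal of Mathematics*, 18.

Cordero-Erausquin, D., Fradelizi, M., and Maurey, B. (2004). The (B) conjecture for the Gaussian measure of dilates of symmetric convex sets and related problems. *Journal of Functional Analysis*, 214.

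Dutilleul, P. (1999). The MLE algorithm for the matrix normal distribution. *Journal of Statistical Computation and Simulation*, 64.

Franks, C. and Moitra, A. (2020). Rigorous guarantees for Tyler's M-estimator via quantum expansion. *COLT*.

Hamura, Y. (2024). A short note on the efficiency of Markov chains for Bayesian linear regression models with heavy-tailed errors. arXiv:2410.17070.

Hamura, Y. (2026). Trace-class results for MCMC algorithms for Student-t regression models. arXiv:2606.05672.

He, K. (2026). Global Sinkhorn convergence and spectral stability of matrix scaling. arXiv:2611.08963.

Hobert, J., Jung, Y., Khare, K., and Qin, Q. (2018). Convergence analysis of MCMC algorithms for Bayesian multivariate linear regression with non-Gaussian errors. *Scandinavian Journal of Statistics*, 45.

Kannan, R., Lovász, L., and Simonovits, M. (1995). Isoperimetric problems for convex bodies and a localization lemma. *Discrete & Computational Geometry*, 13.

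Kent, J., Tyler, D., and Vardi, Y. (1994). A curious likelihood identity for the multivariate t-distribution. *Communications in Statistics – Simulation and Computation*, 23.

Klartag, B. (2017). Needle decompositions in Riemannian geometry. *Memoirs of the AMS*, 249.

Lau, L. C. and Ramachandran, A. (2025). Optimal bounds for Tyler's M-estimator for elliptical distributions. arXiv:2510.13751.

Lee, H. and Zhang, K. (2024). Fast mixing of data augmentation algorithms: Bayesian probit, logit, and lasso regression. arXiv:2412.07999.

Liu, J., Wong, W., and Kong, A. (1994). Covariance structure of the Gibbs sampler with applications to the comparisons of estimators and augmentation schemes. *Biometrika*, 81.

Marchev, D. and Hobert, J. (2004). Geometric ergodicity of van Dyk and Meng's algorithm for the multivariate Student's t model. *Journal of the American Statistical Association*, 99.

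Roy, V. and Hobert, J. (2010). On Monte Carlo methods for Bayesian multivariate regression models with heavy-tailed errors. *Journal of Multivariate Analysis*, 101.

Sahu, S. and Roberts, G. (1999). On convergence of the EM algorithm and the Gibbs sampler. *Statistics and Computing*, 9.

Tropp, J. (2012). User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 12.

Tyler, D. (1987). A distribution-free M-estimator of multivariate scatter. *Annals of Statistics*, 15.

van Dyk, D. and Meng, X.-L. (2001). The art of data augmentation. *Journal of Computational and Graphical Statistics*, 10.

## A THE STUDENT MODEL

Write the two blocks of $Y$ as
$$\begin{bmatrix}Y_{11}&-Y_{11}\mu\\-\mu^TY_{11}&\mu^TY_{11}\mu+y_1\end{bmatrix}\quad\text{and}\quad y_2,$$
and put $\Sigma^{-1}=\nu Y_{11}/(y_1+y_2)$. The pair $(\mu,\Sigma)$ does not depend on the scale of $Y$. Up to a common factor, the first step of (6) draws
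$$w_i\sim\frac{\chi^2_{d+\nu}}{\nu+(\xi_i-\mu)^T\Sigma^{-1}(\xi_i-\mu)} .$$

For the second step, let $s=\sum_iw_i$, let $\bar\xi$ be the weighted mean, and put $S_0=\sum_iw_i(\xi_i-\bar\xi)(\xi_i-\bar\xi)^T$. The partition formulas for the Wishart law give
$$Y_{11}\sim\text{Wishart}(m-1,S_0^{-1}),\qquad\mu\mid Y_{11}\sim\mathcal N(\bar\xi,(sY_{11})^{-1}).$$
Independently, $sy_1\sim\chi^2_{m-1-d}$ and $sy_2\sim\chi^2_{b_2}$, so $s(y_1+y_2)\sim\chi^2_{m\nu}$.

These are the steps of the sampler of van Dyk and Meng (2001), called Haar PX-DA by Hobert et al. (2018). Modulo scale, the law of $W$ given $Y$ depends only on $(\mu,\Sigma)$. By (3), the chain on $(\mu,\Sigma)$ therefore has the same rate $\rho$.

We also need a bound on the contribution of one sample. In the diagonal models, let $A_i=\Phi(e_ie_i^T)$, with blocks $A_{ij}$. In the Student model, every $S=\Phi(W)$ satisfies
$$\mathbf{Tr}(S_2^{-1}A_{i2})\le\mathbf{Tr}(S_1^{-1}A_{i1}). \tag{8}$$
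In the original coordinates, (8) reads $1/s\le x_i^T(\sum_jw_jx_jx_j^T)^{-1}x_i$. This follows from Cauchy–Schwarz, because every $x_j$ has last coordinate one. The normalization of §3 multiplies both sides by $w_i^\star$.

After normalization, $\sum_iA_i=I$ and $\langle I,A_i\rangle=a$. Together with (8) at $W=I$, this gives, in both diagonal models,
$$\|A_i\|\le a/b_1\le2a/m. \tag{9}$$

## B OMITTED PROOFS - LOCALIZATION

In the diagonal models we write $\Gamma=\mathbf{diag}(\gamma_i)$.

**Lemma 9.** *Each of the following holds w.h.p.*

*(a) In the diagonal models, let $C_i\succeq0$ be fixed matrices of order at most $N^2$. If $\sum_iC_i\preceq I$ and $\|C_i\|\le a/\beta$ with $\beta\ge m(1-\lambda)/2$, then $\|\sum_i(\gamma_i-1)C_i\|\le C\sqrt{\ell/\beta}$.*

*(b) In the Kronecker model, $\|\Gamma-I\|\le C\varepsilon$.*

*(c) For a fixed symmetric block-diagonal $U$ of the appropriate shape, $\Phi(U(\Gamma-I)U)$ and $\Psi(U(\Omega-I)U)$ are $O(\varepsilon\|U\|^2)$.*

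*(d) For fixed $W$, with $S=\Phi(W)$ and $T=T(W)$,*
$$\Theta:=T^{1/2}\,\Psi\big(S^{-1/2}(\Omega-I)S^{-1/2}\big)\,T^{1/2}=O(\varepsilon).$$

*Proof.* If $\gamma\sim\chi^2_b/b$, then
$$\log\mathbf Ee^{s(\gamma-1)}\le2s^2/b\qquad\text{for }|s|\le b/4. \tag{10}$$
In (a), this gives $\log\mathbf Ee^{s(\gamma_i-1)C_i}\preceq(2s^2/\beta)C_i$ for $|s|\le\beta/4$. By the matrix Laplace transform bound (Tropp, 2012, Theorem 3.6), the norm exceeds $x\le1$ with probability at most $2N^2e^{-\beta x^2/8}$.

For (d), let $e$ be a unit vector supported on one block of $W$. Then $e^T\Theta e=\mathbf{Tr}(G(\Omega-I))$ for a block-diagonal $G\succeq0$ with trace one. In the Student model, (8) also gives $G_2\le b_2/b_1$. Diagonalizing $G$ and applying (10), we bound the log moment generating function by $Cs^2/b_1$ for $|s|\le cb_1$. Hence
$$\mathbf P(|e^T\Theta e|>x)\le2e^{-cb_1x^2}\qquad\text{for }x\le1.$$
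Take a union bound over a $1/4$-net of at most $9^r$ unit vectors in each block. Since $b_1\ge mr/2$, we obtain $\|\Theta\|\le C\sqrt{(r+\ell)/b_1}\le C\varepsilon$.

The same argument proves the claim about $\Psi$ in (c). For $\|U\|=1$ we then have $\mathbf{Tr}\,G\le1$, and $G_2\le b_2/b_1$ by (9). The net argument also proves (b), because $a\ge mr$. Finally, the claim about $\Phi$ in (c) follows from (b) in the Kronecker model, and from (a) and (9) in the diagonal models. □

We use the following truncation repeatedly. Suppose that $\zeta$ has mean zero, that $\mathbf E\|\zeta\|^2$ is polynomial in $N$, and that $\zeta=O(\varepsilon)$ w.h.p. Setting $\zeta$ to zero on the exceptional event changes its mean by at most $\varepsilon^2$, by Cauchy–Schwarz. Thus $\zeta$ may be absorbed in the relation $\precsim$. So may any term that is $O(\varepsilon^2)$ w.h.p.

*Proof of Lemma 2.* We first show that, for fixed $Z\succeq I/2$ and $W=Z^{1/2}\Gamma Z^{1/2}$,
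$$T(W)^{-1}\precsim JZ^{-1}. \tag{11}$$
In the Kronecker model, Lemmas 1 and 9(b) give
$$\Phi(W)^{-1}\preceq\Phi(W^{-1})=\Phi(Z^{-1})-\Phi\big(Z^{-1/2}(\Gamma-I)Z^{-1/2}\big)+O(\varepsilon^2).$$
Applying $\Psi$ proves (11). This argument uses only that $\Gamma-I$ has mean zero, has a polynomial second moment, and is $O(\varepsilon)$ w.h.p.

In the diagonal models, write $Z=\mathbf{diag}(z_i)$. The matrix
$$\sum_i\gamma_i\begin{bmatrix}z_i&1\\1&z_i^{-1}\end{bmatrix}\otimes A_i$$
is positive semidefinite. Its Schur complement gives
$$\Phi(W)^{-1}\preceq\Phi(\Gamma)^{-1}\,\Phi(\Gamma Z^{-1})\,\Phi(\Gamma)^{-1}.$$
By Lemma 9(c), the matrices $\Phi(\Gamma)-I$ and $\Phi((\Gamma-I)Z^{-1})$ are $O(\varepsilon)$. The right side is therefore $\Phi(Z^{-1})$, plus mean-zero terms of size $O(\varepsilon)$, plus $O(\varepsilon^2)$. Applying $\Psi$ again proves (11).

Now take $Z=Q^{-1}$ and $T=T(W)$. By (6),
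$$Q^+=T^{-1/2}(I+\Theta)T^{-1/2},$$
where $\Theta$ is as in Lemma 9(d) and has mean zero given $W$.

If $\|Q\|\le2$, then (11) gives $\|T^{-1}\|\le3$ w.h.p. On this event, which depends only on $W$, the term $T^{-1/2}\Theta T^{-1/2}$ can be absorbed. Thus $Q^+\precsim JQ$.

If $\|Q^{-1}\|\le2$, then Lemmas 1 and 9(c) give $T\preceq JW\precsim JQ^{-1}$, so $\|T\|\le3$ w.h.p. The second claim follows from
$$(Q^+)^{-1}=T-T^{1/2}\Theta T^{1/2}+O(\varepsilon^2).\qquad\square$$

*Proof of Lemma 3.* Let $\zeta_t$ be the noise terms, set to zero after $\tau$. Since $J$ preserves order, w.h.p.
$$Z_t\preceq J^tZ_0+\sum_{j=1}^tJ^{t-j}\zeta_j\qquad\text{for all }t\le\min\{k,\tau\}.$$
The map $J$ does not increase the spectral norm. The conditional means therefore contribute at most $Ck\varepsilon^2\le C\delta$. For each fixed $t$, the rest is a sum of martingale differences of size $O(\varepsilon)$. By the matrix Azuma inequality (Tropp, 2012, Theorem 7.1), it is $O(\varepsilon\sqrt{k\ell})=O(\delta)$ w.h.p. □

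## C OMITTED PROOFS - SPECTRAL GAP

### C.1 Hessian and Fisher information

Write $S=\Phi(W)$. For block-diagonal $z$, not necessarily symmetric, define
$$\Phi_W(z)=S^{-1/2}\Phi(W^{1/2}zW^{1/2})S^{-1/2},$$
$$H_W(z)=\langle I,\Phi_W(zz^T)\rangle-|\Phi_W(z)|^2 .$$
Differentiating along a geodesic gives $\operatorname{Hess}V(v,v)=H_W(v)/2$.

For block-diagonal $u$ and $M$, consider the least-squares residual
$$\mathcal R_W(u,M)=\sum_\alpha\big|S^{-1/2}(K_\alpha u-MK_\alpha)W^{1/2}\big|^2 .$$
Expanding the squares shows that it is minimized at $M=\Phi(uW)S^{-1}$, and that
$$\min_M\mathcal R_W(u,M)=H_W(W^{-1/2}uW^{1/2}). \tag{12}$$
In particular, $H_W\ge0$, and $H_W(z)$ is unchanged by adding a multiple of $I$ to $z$.

The score of $Y$ given $W$ in the direction $v$ is $-\frac12\langle\Phi_W(v),\Omega-I\rangle$, with variance $\frac12|\Phi_W(v)|^2$. Let $h$ be bounded and scale-invariant. Then $f=\mathbf E[h\mid W]$ is smooth and scale-invariant, and its derivative is the covariance of $h$ with the score. By Cauchy–Schwarz,
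$$\langle\nabla f,v\rangle^2\le\tfrac12\operatorname{Var}(h\mid W)\,\min_{\sigma\in\mathbf R}|\Phi_W(v-\sigma I)|^2. \tag{13}$$

When we condition on $Y\in\mathcal G$, we scale $R=\Psi(Y)^{-1}$ so that $\operatorname{tr}R=1$. Then $\mathbf E[W\mid Y]=R=I+O(\delta)$. By Lemma 9(c), w.h.p.
$$S=I+O(\delta),\qquad\operatorname{tr}W=\langle I,S\rangle/N=1+O(\varepsilon). \tag{14}$$

### C.2 Proof of Lemma 6

By approximation in $L^2$, we may assume that $h$ is bounded. Put $e=\mathbf E[h^2\mathbf 1_{W\notin\mathcal G'}]$, and note that $\mathbf E\operatorname{Var}(h\mid W)=1-\|f\|_2^2$. Below, $\beta=(1-C\delta)(1-\lambda)$ for a suitable $C$.

**The Kronecker model.** Let $\mathcal G'=\{W:\log\operatorname{cond}W<C\delta\}$. This set is geodesically convex. By Lemma 9(b), it contains $W$ w.h.p. when $Y\in\mathcal G$.

Fix $W\in\mathcal G'$ and a traceless symmetric $v$. Split $u=W^{1/2}vW^{-1/2}$ into its symmetric and antisymmetric parts $u_+$ and $u_-$. Then $u_+$ is traceless, and working in an eigenbasis of $W$ shows that $|u_+|\ge|v|$. The form $H_I(u)=|u|^2-|\Phi(u)|^2$ splits over the two parts, because $\Phi$ commutes with transposition. Since $\|S\|\le\|W\|$, formula (12) gives
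$$H_W(v)\ge\frac{H_I(u)}{\operatorname{cond}W}\ge\frac{H_I(u_+)}{\operatorname{cond}W}\ge\beta|v|^2 .$$
Moreover, $\langle I,\Phi_W(v^2)\rangle\le(\operatorname{cond}W)|v|^2$, so $|\Phi_W(v)|^2\le(1+C\delta-\beta)|v|^2$.

By (4), we have $\operatorname{Hess}V+\operatorname{Ric}\ge\beta'/2$ on $\mathcal G'$, where $\beta'=\beta-1/(2m)\ge(1-C\delta)(1-\lambda)$. Facts (F1) and (13) now give
$$\operatorname{Var}(f\mid\mathcal G')\le\frac{1+C\delta-\beta}{\beta'}\,\mathbf E[\operatorname{Var}(h\mid W)\mid\mathcal G'] .$$
The prefactor is at most $\theta$. Since $f$ has mean zero, $\mathbf E[f^2\mathbf 1_{W\notin\mathcal G'}]\le e$ and $\mathbf P(W\in\mathcal G')\ge1/2$, we conclude that
$$\|f\|_2^2\le\theta(1-\|f\|_2^2)+2e.$$

**The diagonal models.** Here $W$ need not be close to $I$, since the $\gamma_i$ have fluctuations of order one when $a$ is small. Define the quadratic forms
$$C_i(M)=\min_{\sigma}|(M-\sigma I)A_i^{1/2}|^2 .$$
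They are unchanged by adding a multiple of $I$ to $M$. By (9), $C_i(M)\le(2a/m)|M|^2$. If $\langle M,I\rangle=0$, then $\langle M,\Phi(v)\rangle\le\sqrt\lambda\,|M||v|$ for every diagonal $v$, and so
$$\sum_iC_i(M)=\min_v\big(|M|^2-2\langle M,\Phi(v)\rangle+|v|^2\big)\ge(1-\lambda)|M|^2 .$$
Apply Lemma 9(a) on this subspace, in coordinates where $\sum_iC_i$ is the identity. It gives $\sum_i\gamma_iC_i\ge(1-C\delta)\sum_iC_i$ w.h.p. Together with (14), this shows that, given $Y\in\mathcal G$, w.h.p.
$$\mathcal R_W(v,M)\ge\beta\min_\sigma|S^{-1/2}(M-\sigma I)S^{1/2}|^2\qquad\text{for all }v,M. \tag{15}$$
Let $\mathcal G'$ be the set of $W$ satisfying the scale-invariant condition (15).

Fix $W\in\mathcal G'$ and $v$. Shift $v$ by a multiple of $I$ so that $\Phi_W(v)\perp I$. Put $x=|\Phi_W(v)|^2$, $H=H_W(v)$ and $M=\Phi(vW)S^{-1}$. For every real $s$, (15) gives
$$\mathcal R_W(sv,M)=s^2(x+H)-2sx+x\ge\beta x .$$
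Minimizing over $s$ yields $x\le(1/\beta-1)H\le\theta H$. By (13), on $\mathcal G'$,
$$\langle\nabla f,v\rangle^2\le\theta\operatorname{Var}(h\mid W)\operatorname{Hess}V(v,v).$$
Off $\mathcal G'$, we use (13) with the crude bound $|\Phi_W(v)|^2\le N|v|^2$.

We have $\log\operatorname{cond}W\le D(Y)+2\sum_i|\log\gamma_i|$ and $\mathbf E|\log\gamma_i|\le C$. By Lemma 5 and Markov's inequality, a ball of radius $CN^2$ in $\mathcal M$ has probability at least $3/4$. By (F2), the Poincaré constant is at most $CN^4$, and hence $\mathbf E|\nabla\psi|^2\le CN^4\|\mathcal L\psi\|_2^2$.

Split the identity $-\mathbf E[f\mathcal L\psi]=\mathbf E\langle\nabla f,\nabla\psi\rangle$ over $\mathcal G'$ and its complement. Cauchy–Schwarz and (F3) give
$$|\mathbf E[f\mathcal L\psi]|\le\Big(\sqrt{\theta(1-\|f\|_2^2)}+CN^3\sqrt e\Big)\|\mathcal L\psi\|_2 .$$
By the density statement in (F3), the bracket bounds $\|f\|_2$. Since $\|f\|_2\le1$, the lemma follows. □

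### C.3 Proof of Lemma 7

Let $\partial$ denote differentiation along the flow $W\mapsto e^{sv/2}We^{sv/2}$. This flow preserves $\mathcal M$ and its volume. We have
$$\partial f=\frac{\langle v^2,W\rangle}{\operatorname{tr}W}-\frac{f^2}N,\qquad|f|\le N,\qquad|\partial f|\le N .$$
All quantities integrated below have second moments polynomial in $N$. Exceptional events, including $Y\notin\mathcal G$, therefore contribute at most $1/N$.

**The conditional variance.** Fix $Y\in\mathcal G$. Put $f_0=\langle v,R\rangle$ and $v'=v-(f_0/N)I$. Then $|f_0|\le C\delta\sqrt N$ and $|v'|\le1+C\delta$. Also,
$$f-f_0=\langle v',W\rangle/\operatorname{tr}W .$$
The numerator has conditional mean zero and variance $2|R^{1/2}v'R^{1/2}|^2$. By (14),
$$\mathbf E[(f-f_0)^2\mid Y]\le2+C\delta,$$
which proves the first claim. It also gives $\mathbf E[f^2\mid Y]/N\le C\delta$. Since $\langle v^2,R\rangle\ge1-C\delta$, we obtain
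$$\mathbf E\,\partial f\ge1-C\delta. \tag{16}$$

**Integration by parts.** In the diagonal models, let $\varphi=1$. In the Kronecker model, let $\varphi$ be the piecewise linear function of $\log\operatorname{cond}W$ that falls from $1$ to $0$ on $[1/2,1]$. In both cases $|\partial\varphi|\le C$, and w.h.p. $\varphi=1$ and $\partial\varphi=0$. On the support of $\varphi$, both $\partial V$ and $\partial^2V$ are $O(N)$.

Put $g=\varphi\,\partial V-\partial\varphi$. Integration by parts gives
$$\mathbf Eg=0,\qquad\mathbf E[fg]=\mathbf E[\varphi\,\partial f],\qquad\mathbf Eg^2=\mathbf E[\varphi^2\partial^2V]+\mathbf E(\partial\varphi)^2 .$$
By (16) and Cauchy–Schwarz, $\operatorname{Var}f\ge(1-C\delta)/\mathbf Eg^2$. It remains to prove
$$2\,\mathbf E[\varphi^2\partial^2V]\le(1+C\delta)(1-\lambda). \tag{17}$$

**The second derivative.** Let $z=W^{-1/2}vW^{1/2}$, with symmetric and antisymmetric parts $z_+$ and $z_-$. Put $U=(zz^T-z^Tz)/2$. The flow is $W^{1/2}e^{sz/2}e^{sz^T/2}W^{1/2}$. At $s=0$, the product of exponentials has first derivative $z_+$ and second derivative $z_+^2+U/2$. Therefore
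$$2\partial^2V=H_W(z_+)+\tfrac12\langle I,\Phi_W(U)\rangle .$$
Since $zz^T=z_+^2+z_-z_-^T+U$, we also have
$$H_W(z)=H_W(z_+)+H_W(z_-)+\langle I,\Phi_W(U)\rangle .$$
As $H_W(z_-)\ge0$, these identities give
$$2\partial^2V\le H_W(z)+\tfrac14\big\langle\Psi(S^{-1}),\,WvW^{-1}vW-vWv\big\rangle. \tag{18}$$

For the first term in (18), formula (12) yields
$$H_W(z)\le\|S^{-1}\|\sum_\alpha\big|(K_\alpha v-\Phi(v)K_\alpha)W^{1/2}\big|^2 .$$
The sum is linear and monotone in $W$, and equals $H_I(v)=1-\lambda$ at $W=I$. Given $Y\in\mathcal G$, its mean is thus at most $\|R\|(1-\lambda)$. By (14), the first term contributes at most $(1+C\delta)(1-\lambda)$ to (17).

The second term in (18) vanishes in the diagonal models. In the Kronecker model, $\Psi(S^{-1})=\mathbf E[Q\mid W]$, so we may replace $\Psi(S^{-1})$ by $Q$ under the expectation. Condition on $Y\in\mathcal G$ and put $y=Q^{1/2}vQ^{-1/2}$, so that $|y|\le2$. The inner product becomes
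$$a\,\mathbf{Tr}(\Gamma y^T\Gamma^{-1}y\Gamma)-a\,\mathbf{Tr}(y\Gamma y^T).$$
This vanishes at $\Gamma=I$. Its linear part in $\Gamma-I$ has mean zero, and its remainder is $O(\varepsilon^2)$ w.h.p. by Lemma 9(b). Since $\varepsilon^2\le\delta(1-\lambda)$, (17) follows. □

## D OMITTED PROOFS - MIXING TIME

*Proof of Lemma 8.* Normalize $\operatorname{tr}R_0=\operatorname{tr}\tilde R_0=1$, and do not rescale during the round. Write $\omega=\|R_0-\tilde R_0\|\le C\delta$. We may assume $\omega>0$. Put $s=\omega/\sqrt\delta\le1/2$.

For a quantity $X$ of the first chain, with counterpart $\tilde X$ in the second, define the extrapolation
$$[X]=X+(\tilde X-X)/s .$$
Let $Z=[R]$, and define $\tilde Z$ by exchanging the two chains. Note that $Z+\tilde Z=R+\tilde R$.

**One step.** Suppose that $R,\tilde R,Z,\tilde Z$ all lie between $I/2$ and $2I$, so that $\tilde R-R=O(s)$. We claim that $Z^+\succ0$ w.h.p. and that
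$$(Z^+)^{-1}\precsim JZ^{-1}. \tag{19}$$

In the diagonal models, $[W]=\Gamma Z$. In the Kronecker model,
$$[W]=Z+[R^{1/2}(\Gamma-I)R^{1/2}].$$
The last term has mean zero and is $O(\|\Gamma-I\|)$, because $\tilde R^{1/2}-R^{1/2}=O(s)$. In both cases $[W]\succ0$ w.h.p., and the proof of (11) gives
$$T([W])^{-1}\precsim JZ^{-1}. \tag{20}$$
The map $T$ is concave by Lemma 1, and $\tilde W=(1-s)W+s[W]$. Writing $T=T(W)$, we deduce that
$$[T]\succeq T([W]). \tag{21}$$

By Lemma 9, w.h.p. the matrices $S$, $\tilde S$ and $\Phi([W])$ lie between $I/3$ and $3I$. Condition on a value of $\Gamma$ for which this holds. Then $\tilde S-S=s(\Phi([W])-S)=O(s)$, and consequently $\tilde T-T=O(s)$.

Put $\Xi=\Psi(S^{-1/2}(\Omega-I)S^{-1/2})$. Lemma 9(c) gives $\Xi=O(\varepsilon)$ w.h.p. By polarization, it also gives $\tilde\Xi-\Xi=O(s\varepsilon)$ w.h.p. Now
$$R^+=(T^{-1}+\Xi)^{-1}=T-T\Xi T+T\Xi T\Xi R^+ .$$
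The last term is $O(\varepsilon^2)$, and it differs between the two chains by $O(s\varepsilon^2)$. Together with (21), this yields
$$Z^+\succeq T([W])-[T\Xi T]-C\varepsilon^2I .$$
Here $T([W])\succeq I/3$, while $[T\Xi T]$ has conditional mean zero and is $O(\varepsilon)$ w.h.p. The right side is thus positive definite. Inverting it, expanding to first order and applying (20) proves (19). By symmetry, (19) also holds for $\tilde Z$.

**One round.** Initially, all four matrices are $I+O(\sqrt\delta)$. Stop when one of them leaves the interval from $I/2$ to $2I$. By Lemma 2 and (19), Lemma 3 applies to $R^{\pm1}$, $\tilde R^{\pm1}$, $Z^{-1}$ and $\tilde Z^{-1}$. It bounds all six by $(1+C\sqrt\delta)I$. Since $Z+\tilde Z=R+\tilde R$, the four matrices remain $I+O(\sqrt\delta)$. Hence w.h.p. no stopping occurs during the round.

We have $\operatorname{tr}Z_0=1$ and $Z_0=I+O(\sqrt\delta)$, so $\operatorname{tr}Z_0^{-1}\le1+C\delta$. Lemma 3 and (7) give
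$$Z_k\succeq(1-C\delta)I,\qquad R_k\preceq(1+C\delta)I .$$
It follows that $\tilde R_k-R_k=s(Z_k-R_k)\succeq-Cs\delta I$. Exchanging the chains gives the opposite bound, so
$$\|\tilde R_k-R_k\|\le Cs\delta=C\sqrt\delta\,\omega .$$
Renormalizing the traces changes this bound by at most a constant factor. For $\delta_0$ small enough, the result is at most $\omega/2$. □
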